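# The Order of the Plan Determines the Regret of Residual Horizon Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual Horizon Optimization (RHO) runs an adaptive experiment by repeatedly computing the best static plan and executing its first batch. In a stationary experiment, the value of a plan does not depend on the order of its batches, so the first batch is chosen by a tie-break. We show that this tie-break governs long-run performance. Consider $K$ arms with independent Gaussian priors, $T$ batches, and the sum of within- and post-experiment Bayes regret. Spreading the plan evenly gives regret $\Theta(\sqrt T)$, and other orderings realize every exponent in $(0,1]$. A simple throttled ordering is asymptotically optimal among all adaptive policies, with Lai's $\log^2T$ rate and leading constant. This optimality depends on uncertainty about the leading arm. For one treatment against a known control, the best ordering has regret of order $\log^3T$, and we determine its constant.

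## 1 Introduction

An experiment affects those who take part in it and those who later receive the treatment it selects. Che, Jiang, Namkoong, and Wang [2] balance the two groups by optimization. Their method, RHO, weights cumulative and simple regret by the sizes of the groups, finds the best static plan for the remaining batches, executes one batch, and solves again. They prove that RHO is never worse than a static design. They intend it for short horizons and do not expect it to do well over long ones.

Optimization leaves one step of this recipe unsettled. When the environment is stationary, a static plan is evaluated only through the total effort it assigns to each arm. The planner is indifferent between exploring today and exploring later, even though it will plan again tomorrow. We therefore ask:

> *Which part of the plan should be executed first, and how much does the choice matter?*

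The table gives the answer when the deployment population is $\kappa$ times the experimental population. Every row solves the planning problem exactly and satisfies the guarantee of [2].

| Setting | Ordering | Bayes regret |
|---|---|---|
| $K$ unknown arms | Most heavily planned arm first | $\Theta(T)$ |
| $K$ unknown arms | Plan spread evenly | $\Theta(\sqrt T)$ |
| $K$ unknown arms | Throttled | $\sim\mathcal L\log^2T$, optimal over all policies |
| Treatment against a known control | Best possible | $\sim\frac e3(1+\kappa^{-1})g(0)\log^3T$ |

Here $\mathcal L$ is Lai's constant [8], and $g(0)$ is the prior density of the treatment effect at zero.

**The cost of postponing exploration (Section 3.1).** The natural default is to use the same allocation in every remaining batch. The planner then assigns about $\sqrt T$ batches to a doubtful arm, but spreads them over $T$ epochs. We determine the regret of this rule and of a one-parameter family containing it.

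**Optimality from static planning (Section 3.2).** We change only the tie-break. An arm receives a small share of the next batch whenever the plan would more than double its posterior precision. This makes RHO asymptotically Bayes-optimal, with no exploration bonus and no change to its objective.

**The limits of ordering (Section 3.3).** Against a known control, the planner abandons the treatment slightly too early. No ordering can repair this, because the missing samples never enter the plan.

We discuss earlier work in Section 4 and give the proofs in the appendices.

## 2 Batched Experiments with a Deployment Phase

### 2.1 Model

We study the stationary, non-contextual case of the batch limit dynamic program of [2], with equal batch sizes, a common reward variance, and no budget constraint. There are $K\ge2$ arms with independent means $\theta_a\sim N(\beta_{0,a},1/s_{0,a})$ and prior densities $g_a$. Let $\star$ denote the best arm and put $\delta_a=\theta_\star-\theta_a$.

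At epoch $t=0,\dots,T-1$, the experimenter chooses a probability vector $p_t$. We scale rewards so that a full batch supplies one unit of precision, which gives $s_{t+1,a}=s_{t,a}+p_{t,a}$. All policies can be realized using independent standard Brownian motions $B_a$. Set $\theta_a=\beta_{0,a}-B_a(s_{0,a})/s_{0,a}$. When arm $a$ has precision $s\ge s_{0,a}$, its posterior mean is
$$\beta_a(s)=\theta_a+B_a(s)/s.\tag{1}$$

At the end, an arm $\hat a$ with the highest posterior mean is deployed to a population of $W=\kappa T$ batches. The Bayes regret is
$$R_T=\mathbb E\Big[\sum_{t<T}p_t^\top\delta+W\delta_{\hat a}\Big].$$
The prior, $K$, and $\kappa>0$ are fixed as $T\to\infty$.

### 2.2 The planning problem

Fix an epoch $t$ with state $(\beta,s)$, and let $H=T-t$. A static plan has totals $m=p_t+\dots+p_{T-1}$. Under the plan, the final posterior means are independent variables
$$X_a\sim N(\beta_a,\sigma_a^2),\qquad \sigma_a^2=\frac1{s_a}-\frac1{s_a+m_a}.$$
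Its expected remaining regret is $(H+W)\mathbb E_t\theta_\star-J(m)$, where
$$J(m)=m^\top\beta+WF(m),\qquad F(m)=\mathbb E_t\max_aX_a .\tag{2}$$
Thus RHO maximizes $J$ over $m\ge0$ with $\sum_am_a=H$.

An allocation $p$ is the first batch of an optimal plan exactly when $p\le m$ coordinatewise for some maximizer $m$. Indeed, the remainder $m-p$ can be spread over the later batches.

**Definition 1.** An *ordering* is a measurable rule that selects, at each epoch, a maximizer $m$ of (2) and an allocation $p\le m$. The *anchor* $A$ is an arm with the largest $m_a$. The other arms are *challengers*.

Let $\tau=\lceil T/2\rceil$ and $\rho_t=\min_a\mathbb E_t\delta_a$. Policy improvement lets us restrict attention to the first half of the experiment.

**Lemma 1.** *The sequence $\mathbb E\rho_t$ is nonincreasing, and every ordering satisfies*
$$(T+W)\,\mathbb E\rho_T\le R_T\le\mathbb E\sum_{t<\tau}p_t^\top\delta+(T-\tau+W)\,\mathbb E\rho_\tau .$$

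We therefore specify orderings only for $t<\tau$. Our results hold for every choice of maximizer and every ordering used afterward.

## 3 Ordering the Plan

Throughout, $T$ is large enough that $T\ge2K$ and all precisions are at most $T$ through epoch $\tau$. Positive constants $c,C$ may depend on the fixed parameters, but not on $T$ or the state. We write $\Delta_a=\max_b\beta_b-\beta_a$ for the posterior gap.

The function $J$ is not concave in general. The next two lemmas nevertheless locate its maximizers.

**Lemma 2 (Upper bounds on the plan).** *For $t<\tau$, every maximizer satisfies:*

1. *$m_b^2\Delta_b\le W\sqrt{s_b}/2$ for every arm $b$. In particular, $\Delta_A\le\eta:=2\kappa K^2/\sqrt T$.*
2. *If $z=(\beta_A-\beta_b)/\sqrt{1/s_A+1/s_b}\ge1$, then $m_b\le We^{-z^2/2}$.*

**Lemma 3 (Lower bound on the plan).** *Fix $\Gamma\ge1$. At an epoch $t<\tau$, let $b$ be a challenger with $s_b\le\Gamma s_A$, and put $\zeta=\sqrt{s_b}\Delta_b$. Suppose that either*

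- *(a) $\omega>1$, or*
- *(b) $\max_as_a\le\Gamma s_b$ and $\omega=1-1/(8K\Gamma)$.*

*There is a constant $c_1=c_1(\Gamma,\omega)>0$ such that every maximizer satisfies*
$$k:=c_1\sqrt{Ts_b}\,e^{-\omega\zeta^2/4}\ge s_b\quad\Longrightarrow\quad m_b\ge k+1 .$$

In case (b), the exponent $\omega$ is strictly below one. While the leading arms remain uncertain, the planner allows for their means to fall, and so keeps a challenger longer.

### 3.1 Paced orderings

**Definition 2.** An ordering has *pace* $\alpha\in(0,\infty]$ if $p_A\ge1/K$ and every challenger satisfies
$$p_b\le(m_b/H)^\alpha,\qquad\text{and}\qquad p_b\ge K^{-1}(m_b/H)^\alpha\ \text{ whenever } m_b\ge1 .$$

Every pace is feasible: take $p_b=\min\{m_b,K^{-1}(m_b/H)^\alpha\}$ and give the rest to the anchor. Pace $\infty$ executes the anchor first.

The *even* ordering $p=m/H$ has pace one. It is the constant-allocation form of RHO used for simple regret in [3]. By symmetry, exact projected gradient steps from a time-constant plan also produce only time-constant plans.

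**Theorem 1 (Paced orderings).** *Every ordering of pace $\alpha$ has*
$$R_T=\Theta\big(T^{\min\{\alpha,2\}/2}\big).$$

The even ordering thus has the same regret rate as a single fixed-size test followed by a rollout [5], despite solving a new plan after every batch.

### 3.2 An asymptotically optimal ordering

**Definition 3.** For $0<\varepsilon\le1/(16K^2)$, the *$\varepsilon$-throttled* ordering gives each challenger
$$p_b=\varepsilon\,\mathbf 1\{m_b\ge s_b+1\}$$
and gives the rest of the batch to the anchor.

This rule satisfies $p\le m$, since $m_A\ge H/K\ge1$. Define
$$\mathcal L=\frac12\sum_a\mathbb E\,g_a\Big(\max_{b\ne a}\theta_b\Big).$$

**Theorem 2 (Asymptotic optimality).** *The $\varepsilon$-throttled ordering satisfies*
$$R_T\le\left(\frac{1+K\sqrt\varepsilon}{1-3K\sqrt\varepsilon}\right)^2\mathcal L\log^2T+O_\varepsilon(\log T).$$
*Every adaptive policy has cumulative Bayes regret at least $(\mathcal L-o(1))\log^2T$. Hence, if $\varepsilon=\varepsilon_T$ tends to zero sufficiently slowly, the ratio of $R_T$ to the Bayes-optimal regret tends to one.*

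The lower bound is due to Lai [8].

The theorem also addresses a limitation noted in [2]: for cumulative regret alone, RHO is greedy. Planning with a fictitious deployment phase, for any fixed $\kappa>0$, and throttling the plan makes it asymptotically optimal for that objective too.

### 3.3 A known control

Now let there be one treatment, with mean $\theta\sim N(\beta_0,1/s_0)$ and prior density $g$, and one control with known mean zero. The *eager* ordering gives the treatment the share $\min\{1,m\}$, where $m$ is its planned total.

**Theorem 3 (Known control).** *The Bayes-optimal regret is $O(\log^2T)$, whereas*
$$\inf_{\text{orderings}}R_T=\Big(\frac e3\Big(1+\frac1\kappa\Big)g(0)+o(1)\Big)\log^3T .$$
*The eager ordering attains this asymptotic value.*

It follows that free information can hurt RHO, even under its best ordering. With two unknown arms, Theorem 2 gives regret $O(\log^2T)$. Suppose one of the two means is revealed before the experiment. Applying Theorem 3 conditionally, followed by Fatou's lemma, shows that every ordering then has regret $\Omega(\log^3T)$.

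## 4 Discussion

RHO is a form of open-loop feedback control, whose dominance over static control is classical [1]. Che and Namkoong [3] introduced it for simple regret, reduced static plans to constant allocations, and studied the allocation when the remaining budget is large. The extension to combined objectives is due to [2]. Static designs have linear regret in our model, so the guarantee of [2] gives only $R_T=O(T)$. Theorem 1 shows that nothing better holds without specifying the ordering. A similar freedom in turning planned counts into an action appears in the information-relaxation policies of Min, Maglaras, and Moallemi [11].

The knowledge gradient is a related lookahead method. It can have linear cumulative regret [10, 13]. Versions that look ahead by an optimized number of samples were developed by Frazier and Powell [6] and Chick and Frazier [4]. Our stopping region for a known control is of this type. We are not aware of earlier sharp Bayes regret rates for these versions or for RHO.

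Asymptotically optimal policies themselves are known. Lai [8] obtained $\mathcal L$ with a tailored confidence bound. Qin and Russo [12] give a sharp frequentist theory for within- and post-experiment costs, using top-two sampling. The need to sample the leading arm much more than its challengers, which motivates our throttle, appears there and in [7]. Our contribution is that a generic static planner attains Lai's constant, and that its tie-break decides whether it does.

The results assume independent arms, stationarity, and exact solutions of (2). They are asymptotic and do not rank orderings at the horizons $T\le10$ emphasized in [2]. The same indifference to order holds in stationary contextual models, where we do not know the best ordering.

## Appendix A. Derivations for the Planning Problem

Let $Z$ be standard normal with density $\varphi$, and put $\psi(z)=\mathbb E(Z-z)^+$. For $z>0$, we have $\psi(z)\le\varphi(z)$ and $\psi(z)<\varphi(z)/z^2$. Moreover, $\psi(z)\sim\varphi(z)/z^2$ as $z\to\infty$.

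### A.1 Proof of Lemma 1

As a minimum of martingales, $\rho_t$ is a supermartingale. Epoch $t$ costs at least $\mathbb E\rho_t\ge\mathbb E\rho_T$, and deployment costs $W\mathbb E\rho_T$. This gives the lower bound.

The tail of a plan remains feasible at the next epoch. By backward induction, the remaining regret of any ordering is at most that of any static plan, as in [2, Theorem 1]. At epoch $\tau$, compare with the plan that samples only the arm with the highest posterior mean. It costs $\rho_\tau$ per epoch and at most $W\rho_\tau$ at deployment. ∎

### A.2 Proof of Lemma 2

The function $F$ is convex, even, and 1-Lipschitz in each $\sigma_a$. In particular, it is nondecreasing in each $m_a$. Also,
$$\frac{d\sigma_a}{dm_a}=\frac{\sqrt{s_a}}{2\sqrt{m_a}(s_a+m_a)^{3/2}}\le\frac{\sqrt{s_a}}{2m_a^2}.\tag{3}$$

If $m_b\Delta_b>0$, move an infinitesimal amount from $b$ to an arm with the highest posterior mean. Optimality gives $\Delta_b\le W\sqrt{s_b}/(2m_b^2)$. The bound on $\Delta_A$ follows from $m_A\ge T/(2K)$ and $s_A\le T$.

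For the second claim, put $v=1/s_A+1/s_b$ and move all of $m_b$ to $A$. The linear term gains $m_bz\sqrt v$. Since $\max_aX_a\le\max_{a\ne b}X_a+(X_b-X_A)^+$, the function $F$ loses at most $\sqrt v\,\psi(z)$. Hence $m_b\le W\psi(z)/z\le We^{-z^2/2}$. ∎

### A.3 Proof of Lemma 3

Write $s=s_b$ and suppose $k\ge s$. Fix a small $\gamma\in(0,1/\Gamma]$ and set $h=k/\gamma$. Since $k\ge\min_as_{0,a}$, we may choose $\gamma$ so that $h\ge k+1$. Requiring $c_1\le\gamma/(8K^2)$ ensures $h\le T/(8K^2)$. We assume $m_b\le h$ and derive a contradiction for small $c_1$. No constant below depends on $c_1$.

**A competing plan.** Let $S=\{a\ne A:\beta_a\ge\beta_b\}$, which contains $b$. Move $2h$ from the anchor to each arm of $S$. The anchor retains at least $T/(4K)\ge2h$.

The linear term of $J$ loses at most $2Kh\Delta_b$. By (3), reducing $m_A$ lowers $WF$ by at most $Ch/\sqrt T$. The total loss is therefore at most
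$$Ch(1+\zeta)/\sqrt s .$$

The additions to $S\setminus\{b\}$ do not lower $F$. Make them first, and let $Y=\max_{a\ne b}X_a$ under the new plan. With $u=\sigma_b^2$,
$$\frac{\partial F}{\partial u}=\frac1{2\sqrt u}\,\mathbb E_t\varphi\Big(\frac{Y-\beta_b}{\sqrt u}\Big).$$
As the total for $b$ rises from $m_b$ to $m_b+2h$, it crosses $[h,2h]$. On this interval, $u$ lies in $[1/((1+\gamma)s),1/s]$ and increases by $h/((s+h)(s+2h))\ge1/(6h)$. Thus $WF$ gains at least $cT\sqrt s\,\mathcal E/h$, where
$$\mathcal E=\mathbb E_t\exp\big(-(1+\gamma)s(Y-\beta_b)^2/2\big).$$
Optimality of $m$ now implies
$$h^2(1+\zeta)\ge cTs\,\mathcal E.\tag{4}$$

**Bounding $\mathcal E$.** Let $\lambda=0$ in case (a) and $\lambda=1/(8K\Gamma)$ in case (b). Consider the event that
$$X_a\in\beta_a-\lambda\Delta_b+[-\sigma_a,0]\quad\text{for all }a\in(S\cup\{A\})\setminus\{b\},$$
and that $X_a\le\beta_a$ for all $a\notin S\cup\{A\}$. On this event,
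$$(1-\lambda)\Delta_b-\eta-\sqrt{\Gamma/s}\le Y-\beta_b\le(1-\lambda)\Delta_b ,$$
where the lower bound uses $Y\ge X_A$. Hence $\sqrt s\,|Y-\beta_b|\le(1-\lambda)\zeta+C$.

In case (a), the event has probability at least $c$.

In case (b), each arm of $S\cup\{A\}$ has planned total at least $2h\ge s_a$, so $\sigma_a^2\ge1/(2\Gamma s)$. For $y\ge0$, we have $\mathbb P(y\le Z\le y+1)\ge ce^{-y^2}$. The event therefore has probability at least $ce^{-2K\Gamma\lambda^2\zeta^2}=ce^{-\lambda\zeta^2/4}$.

In both cases, $(1+\gamma)(1-\lambda)^2+\lambda/2<\omega$ for small $\gamma$. It follows that $\mathcal E\ge c(1+\zeta)e^{-\omega\zeta^2/2}$. Substitution in (4) gives $c_1^2\ge c\gamma^2$, which is false for small $c_1$. ∎

## Appendix B. Regret with Unknown Arms

### B.1 Preliminaries

For $j\in\mathbb Z$, call $[2^j,2^{j+1})$ *block $j$*, and let $\xi_{a,j}$ be the supremum of $|B_a(s)|/\sqrt s$ over this block.

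Fix two distinct arms and let $D$ be the difference of their means. For $0<x<1$, let $\mathbb P_x$ be the law given $D=x$. Let $\mathbb P_1$ have density proportional to $D\mathbf 1\{D\ge1\}$. All bounds below are uniform in the pair and in $x\in(0,1]$.

Put $\bar\delta_a=\min\{\delta_a,1\}$. If nonnegative variables $U(x)$ satisfy $\mathbb E_xU(x)\le f(x)$, summing over the identity of the best arm gives
$$\mathbb E[\delta_aU(\bar\delta_a)]\le C\int_0^1xf(x)\,dx+Cf(1).\tag{5}$$

For $\nu<1$, distinct arms $a,b$, and all $j,l$, we claim that
$$\mathbb E_x\exp\big(\nu(\xi_{a,j}^2+\xi_{b,l}^2)/2\big)\le C_\nu .\tag{6}$$
Indeed, $(\xi_{a,j}^2+\xi_{b,l}^2)^{1/2}$ is the supremum of the unit-variance Gaussian process
$$\cos\phi\,B_a(s)/\sqrt s+\sin\phi\,B_b(s')/\sqrt{s'}.$$
Its mean is finite and, by Brownian scaling, independent of $j,l$. Conditioning on $D=x$ shifts the process by at most a constant. It increases neither the variances nor the expected supremum of the centered process. By the Borell–TIS inequality, such a supremum exceeds its mean by $u$ with probability at most $e^{-u^2/2}$. This proves (6) for $x<1$ and for the unconditional law. Hölder's inequality then gives the case $x=1$.

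For $y\in(0,1]$, define
$$\Lambda(y)=\sum_{a,j}2^{j+1}\mathbf 1\{\xi_{a,j}\ge y2^{j/2}\}.$$
By (1), $|\beta_a(s)-\theta_a|\le y$ whenever $s\ge\Lambda(y)$. Summing the tail bounds from (6) gives
$$\mathbb E_x\Lambda(y)\le Cy^{-2},\qquad\mathbb P_x\big(\Lambda(y)\ge uy^{-2}\big)\le Ce^{-cu}.\tag{7}$$

Finally, paced and throttled orderings give the anchor at least $1/K$. Therefore
$$\#\{t<\tau:s_A<u\}\le K^2u+K.\tag{8}$$

### B.2 Time spent with a poor anchor

Let $Q(y)=\#\{t<\tau:\delta_A\ge y\}$.

**Lemma 4.** *Let $x,y\in(0,1]$. Under pace $\alpha<2$, we have $\mathbb E_xQ(y)\le CT^{\alpha/2}y^{\alpha-2}$. Under the throttled ordering, we have $\mathbb E_xQ(y)\le Cy^{-2}$.*

*Proof.* Put $M=Ty^2$. Since $Q(y)\le T$, we may assume that $M$ exceeds a large constant. In particular, $\eta\le y/4$.

Write $\Lambda=\Lambda(y/4)$. Call an epoch $t<\tau$ *bad* if $\delta_A\ge y$ and $s_A\ge\Lambda$. By (7) and (8), it suffices to count bad epochs.

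In a bad epoch, $\max_a\beta_a\le\beta_A+\eta\le\theta_\star-y/2$. Thus $\star$ is a challenger and $s_\star<\Lambda\le s_A$. If $s_\star$ lies in block $j$, then
$$\zeta:=\sqrt{s_\star}\Delta_\star\le\xi_{\star,j},\qquad\xi_{\star,j}\ge2^{j/2}y/2.\tag{9}$$
Lemma 3(a) applies with $\Gamma=1$.

**Paced orderings.** Choose $\omega>1$ such that $\nu:=\omega\max\{\alpha/2,1-\alpha/2\}<1$. Only blocks with $c\le2^j\le T$ occur. Set
$$k_j=c_1\sqrt{T2^j}\,e^{-\omega\xi_{\star,j}^2/4}.$$

If $k_j\ge2^{j+1}$, every bad epoch in block $j$ adds at least $K^{-1}(k_j/T)^\alpha$ to $s_\star$. There are at most $1+K2^j(T/k_j)^\alpha$ such epochs. Otherwise $T/2^j\le Ce^{\omega\xi_{\star,j}^2/2}$, and we use the trivial count $T$. In either case, the count is at most
$$C2^j(T/2^j)^{\alpha/2}e^{\nu\xi_{\star,j}^2/2}.$$
By (6) and (9), the expected total is at most
$$CT^{\alpha/2}\sum_j2^{j(1-\alpha/2)}e^{-c2^jy^2}\le CT^{\alpha/2}y^{\alpha-2}.$$

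**The throttled ordering.** Let $E$ be the event that $p_\star=0$ in some bad epoch. Outside $E$, there are at most $\Lambda/\varepsilon+1$ bad epochs. It remains to prove $\mathbb P_x(E)\le C/M$.

Write $L_j=\log(T/2^j)$, and work on $E$. At a bad epoch with $p_\star=0$, we have $m_\star<s_\star+1$. Lemma 3(a) then forces $k<s_\star$. If $s_\star$ lies in block $j$, (9) gives, for any fixed $\omega>1$,
$$\xi_{\star,j}^2/2\ge L_j/\omega-C,\qquad2^j\le\Lambda.\tag{10}$$
This deviation alone is not rare enough. We obtain a second one from an epoch at which all precisions are comparable.

Let $t^\circ$ be the first epoch $t$ with $p_\star=0$ and $s_A\ge\min\{s_\star,t/(2K^2)\}$. It occurs no later than the bad epoch above. By (8), at most $t^\circ/2+K$ earlier epochs have $p_\star=0$. All other earlier epochs have $p_\star\ge\varepsilon$.

At $t^\circ$, both $s_\star$ and $s_A$ are therefore at least $c(t^\circ+1)$, while every precision is at most $C(t^\circ+1)$. So Lemma 3(b) applies with a constant $\Gamma$ and $\omega_0=1-1/(8K\Gamma)$. Let $b$ be the anchor at $t^\circ$, and let $i,l$ be the blocks of $s_\star,s_b$ at that epoch. Since $\Delta_\star\le\eta+(\beta_b-\theta_b)+(\theta_\star-\beta_\star)$, we obtain
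$$\omega_0\zeta^2/2\ge L_i-C,\qquad\zeta\le\xi_{\star,i}+\sqrt\Gamma\,\xi_{b,l}+C.\tag{11}$$

Choose $\mu>0$ with $\omega_0(\sqrt{1+\mu}+\sqrt{\Gamma\mu})^2<1$. Then choose $\omega>1$ and $\nu,\gamma\in(0,1)$ such that
$$\nu(1-\gamma)(1/\omega+\mu)\ge1 .$$
By (7), we may discard the event $\Lambda>M^\gamma y^{-2}$. The indices $i,j,l$ then belong to
$$I=\{j:2^j\le\Gamma M^\gamma y^{-2}\},$$
on which $L_j\ge(1-\gamma)\log M-\log\Gamma$.

Because $L_l\le L_i+C$ and $M$ is large, (11) forces
$$\xi_{\star,i}^2/2\ge(1+\mu)L_i\qquad\text{or}\qquad\xi_{b,l}^2/2\ge\mu L_l .$$
Combine the second alternative with (10), noting that $b\ne\star$. By (6) and a union bound over arms and blocks,
$$\mathbb P_x(E)\le Ce^{-cM^\gamma}+C\sum_{i\in I}e^{-\nu(1+\mu)L_i}+C\sum_{j,l\in I}e^{-\nu(L_j/\omega+\mu L_l)}\le C/M .\qquad∎$$

### B.3 Effort spent on a suboptimal arm

Suppose every challenger receives at most $\varepsilon\le1$ per epoch. Fix a suboptimal arm $a$ and put $x=\bar\delta_a$. For $r\in(0,1/4]$ and $u\ge1$, let
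$$n=\frac{2(1+r)u}{(1-3r)^2x^2}.$$
Call an epoch $t<\tau$ *settled* if
$$\delta_A<rx,\qquad s_A\ge n/r+\Lambda(rx),\qquad s_a\ge n+\Lambda(rx).$$
In a settled epoch, $\beta_A-\beta_a\ge(1-3r)x$ and $1/s_A+1/s_a\le(1+r)/n$. Lemma 2 gives
$$m_a\le We^{-u}.\tag{12}$$

The first condition fails in $Q(rx)$ epochs, which include all epochs in which $a$ is the anchor. Failures of the second condition are counted by (8). While the third condition fails, arm $a$ receives at most $n+\Lambda(rx)+1$ in total. Its allocation over all unsettled epochs is therefore at most
$$\min\Big\{T,\ (1+K^2\varepsilon/r)\,n+C\big(Q(rx)+\Lambda(rx)+1\big)\Big\}.\tag{13}$$

To handle the second half, note that $\mathbb E\rho_\tau\le\mathbb E\delta_{A_t}$ for every $t<\tau$, where $A_t$ is the anchor at epoch $t$. Averaging over $t$ gives
$$(T-\tau+W)\,\mathbb E\rho_\tau\le(1+2\kappa)\sum_a\mathbb E[\delta_aQ(\bar\delta_a)].\tag{14}$$

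### B.4 Proof of Theorem 1

**Upper bound.** The case $\alpha\ge2$ is trivial. For $\alpha<2$, apply Section B.3 with $\varepsilon=1$, $r=1/4$, and $u=2\log T$. By (12), settled epochs give arm $a$ at most $\kappa$ in total. By (5), (7), and Lemma 4, the contributions of (13) and (14) to Lemma 1 are at most
$$C\log T+CT^{\alpha/2}+C\int_0^1\Big(x\min\{T,x^{-2}\log T\}+T^{\alpha/2}x^{\alpha-1}\Big)dx=O(T^{\alpha/2}).$$

**Lower bound.** Label the initial anchor as arm 1 and put $\bar\beta=\max_a\beta_{0,a}$. Consider the event that:

- $\theta_2\ge\theta_1+1$;
- $\beta_1(s)\ge\bar\beta+2$ for all $s\ge s_{0,1}+1/K$;
- $\beta_b(s)\le\bar\beta+1$ for all $b\ne1$ and $s\in[s_{0,b},s_{0,b}+2]$.

This event has positive probability. To see this, condition on any $\theta$ satisfying the first requirement and $\theta_1>\bar\beta+2$. The second requirement asks a Brownian motion with positive drift to stay nonnegative after a fixed positive time. The third restricts independent Brownian paths on bounded intervals and holds strictly at their starting points. There are finitely many labelings, so the probability is bounded below uniformly in $T$.

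On this event, consider an epoch $1\le t<\tau$ before which every arm $b\ne1$ has received at most two batches. Then $\Delta_b\ge1$, so $m_b\le C\sqrt T$ by Lemma 2. Hence arm 1 is the anchor, and $p_b\le CT^{-\min\{\alpha,2\}/2}$. This situation persists for at least $cT^{\min\{\alpha,2\}/2}$ epochs, each of which costs at least $1/K$. ∎

### B.5 Proof of Theorem 2

**Upper bound.** Apply Section B.3 with $r=K\sqrt\varepsilon$ and $u=\log(e+Wx^2)$. In a settled epoch, (12) gives $m_a\le x^{-2}\le s_a$, so arm $a$ is not sampled.

By (5), (7), and Lemma 4, both (14) and the random terms in (13) contribute at most
$$C+C\int_0^1x\min\{T,x^{-2}\}\,dx=O(\log T).$$

Let $\chi=((1+r)/(1-3r))^2$. The remaining term of (13) is $2\chi x^{-2}\log(e+Wx^2)$. On $(0,\infty)$, the gap $\delta_a$ has the bounded Lipschitz density $q_a(x)=\mathbb E\,g_a(\max_{b\ne a}\theta_b-x)$. The remaining term therefore contributes
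$$\int_0^1x\min\Big\{T,\frac{2\chi\log(e+Wx^2)}{x^2}\Big\}q_a(x)\,dx+O(\log T)=\frac\chi2q_a(0)\log^2T+O(\log T).$$
Summing over $a$ and applying Lemma 1 proves the bound.

**Lower bound.** For unit-variance Gaussian rewards and independent Gaussian priors, [8, Theorem 3] states that the minimal cumulative Bayes regret over $T$ single pulls is $(\mathcal L+o(1))\log^2T$.

A policy with fractional allocations can be simulated by single pulls. Round each arm's accumulated allocation upward, and interpolate its observations by independent Brownian bridges. Stop after $T$ pulls. Each arm receives at most one extra pull, so the regret increases by at most $\sum_a\mathbb E\delta_a$. Randomization cannot lower the minimal Bayes regret, so Lai's bound applies to our model.

The last assertion follows by a diagonal choice of $\varepsilon_T$. ∎

## Appendix C. Regret with a Known Control

### C.1 The stopping region

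At state $(\beta,s)$, put $z=\sqrt s|\beta|$, so that $\rho=\psi(z)/\sqrt s$. Up to an additive constant, the planner maximizes $m\beta+WV(m)$ over $m\in[0,H]$, where $V(0)=0$ and
$$V(m)=\frac{\psi(zw)}{w\sqrt s},\qquad w=\sqrt{1+s/m}.$$
For $m,z>0$, the inequality $e^{-y}\le1/(ey)$ gives
$$V(m)<\frac{\varphi(z)}{z^2\sqrt s}e^{-z^2s/(2m)}\le\frac{2\varphi(z)}{esz^5}\,m|\beta| .$$
Thus $m=0$ is the unique optimal plan in the region
$$\mathcal S=\{(\beta,s):\beta<0,\ 2W\varphi(z)\le esz^5\}.$$
If an epoch begins in $\mathcal S$, no ordering ever samples the treatment again.

### C.2 Proof of Theorem 3

**The optimal policy.** UCB has cumulative regret at most $\min\{T|\theta|,\ 3|\theta|+16\log T/|\theta|\}$ [9, Theorem 7.1]. This integrates to $O(\log^2T)$. Since $\mathbb E\rho_t$ is nonincreasing under any policy, deployment adds at most $\kappa$ times the cumulative regret.

**Lower bound for all orderings.** Let $S$ be the first $s\ge s_0+1$ such that the path (1) lies in $\mathcal S$ throughout $[s-1,s]$. Precision increases by at most one per epoch, so $s_T\le S$.

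Both $s_T$ and $S$ are stopping times for the filtration of $\beta(\cdot)$, in which $\rho(s)$ is a nonnegative supermartingale. Lemma 1 and optional stopping give
$$R_T\ge(1+1/\kappa)\,\mathbb E[W\rho(S);S<\infty].\tag{15}$$

Fix a small $\gamma>0$. Condition on $\theta=-x$ with $T^{-1/2+\gamma}\le x\le T^{-\gamma}$, and put $\ell=\log(Tx^2)$. With probability tending to one, uniformly in $x$, two bounds hold on $[s_0,T]$:

- $|B(s)|\le\sqrt s(\log T)^{1/4}$;
- $B$ oscillates by at most $\log T$ on each unit interval.

On this event, $-\sqrt s\beta(s)=x\sqrt s+o(\sqrt\ell)$. Membership in $\mathcal S$ means that $\beta<0$ and
$$z^2/2+5\log z\ge\log(T/s)+\text{constant}.$$
For any fixed $\gamma'\in(0,1)$ and large $T$, this fails for $s\le(2-\gamma')\ell/x^2$ and holds for $(2+\gamma')\ell/x^2\le s\le T$. Hence $S\sim2\ell/x^2$ and $z(S)^2\sim2\ell$.

By continuity and minimality, the inequality defining $\mathcal S$ is an equality at $S-1$. Over $[S-1,S]$, the quantity $z^2$ changes by $O(x\log T)=o(1)$. Consequently,
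$$W\rho(S)\sim\frac{W\varphi(z)}{z^2\sqrt S}\sim\frac e2z^3\sqrt S\sim\frac{2e\ell^2}{x}.$$
Integrate against $g(-x)\,dx$, use $d\ell=2\,dx/x$, and let $\gamma\downarrow0$. The expectation in (15) is at least $(\frac e3g(0)-o(1))\log^3T$.

**Posterior regret under the eager ordering.** Fix $\gamma\in(0,1)$ and $t<\tau$. We claim that whenever $m<1$,
$$W\rho\le f(s):=\sqrt s\Big[(1+\gamma)\frac e2\big(2\log(e^3T/s)\big)^{3/2}+C\Big].\tag{16}$$
Note that $m<1$ implies $\beta<0$, since otherwise the objective is strictly increasing.

Set $m'=s(z^2/2+2/s_0)$. If $m'>H$ or $z^2>2\log(T/s)$, then $W\rho\le C\sqrt s$ directly. Otherwise, comparison with the feasible plan $m'$ gives
$$W\big(V(m')-V(1)\big)\le m'|\beta| .$$
Put $w'=(1+(z^2/2+2/s_0)^{-1})^{1/2}$ and $w_1=\sqrt{1+s_0}>w'$. Then
$$\frac{V(m')-V(1)}{\rho}\ge\frac{\psi(zw')/w'-\psi(zw_1)/w_1}{\psi(z)}.$$
The right side is positive and continuous for $z\ge0$, and tends to $1/e$ as $z\to\infty$. Hence $W\rho\le\sqrt s\,[(1+\gamma)\frac e2z^3+C]$, which proves (16).

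**Bounding the precision.** The estimates (5) and (7) hold here with $D=\pm\theta$ and with $\Lambda$ summed over the treatment alone. Put
$$x=\min\{|\theta|,1\},\qquad n=\frac{2\log(e+Wx^2)}{(1-\gamma)^2x^2},\qquad U=\Lambda(\gamma x)+s_0+1 .$$
If $\theta>0$ and $\beta<0$, then $s\le U$. If $\theta<0$ and $s\ge n+\Lambda(\gamma x)$, then $\beta<0$ and $z^2\ge2\log(e+Wx^2)$, so the state lies in $\mathcal S$. Thus $\theta<0$ implies $s\le n+U$ at every epoch. With $\theta^-=\max\{-\theta,0\}$, (5) and (7) give
$$\mathbb E\sum_{t<\tau}p_t\theta^-=O(\log^2T).\tag{17}$$

The function $\bar f(s)=f(\min\{s,T\})$ is nondecreasing. It is also subadditive, because $\bar f(s)/s$ is decreasing. By (16),
$$W\mathbb E[\rho_t;m<1]\le\mathbb E[\bar f(n);\theta<0]+\mathbb E\bar f(U).$$
By (7), the second term is at most
$$C\log^{3/2}T\Big(1+\int_0^1\min\{\sqrt T,1/x\}\,dx\Big)=O(\log^{5/2}T).$$
For the first term, use $\bar f(n)\le C\sqrt T$ when $x\le T^{-1/2}$. For larger $x$,
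$$\bar f(n)\le\frac{1+\gamma}{1-\gamma}\cdot\frac{2e(\log(Tx^2)+C)^2}{x}.$$
Integrating gives, uniformly in $t<\tau$,
$$W\mathbb E[\rho_t;m<1]\le\frac{1+\gamma}{1-\gamma}\cdot\frac e3g(0)\log^3T+O(\log^{5/2}T).\tag{18}$$

**Conclusion.** Under the eager ordering, the conditional regret of epoch $t$ is at most $p_t\mathbb E_t\theta^-+\rho_t\mathbf 1\{m<1\}$. Each epoch before $\tau$ costs at least $\mathbb E\rho_\tau$, so Lemma 1 bounds $R_T$ by $(T+W)/\tau$ times the regret of the first half. Combining (17) and (18) and letting $\gamma\downarrow0$ gives
$$R_T\le\Big(\frac e3\Big(1+\frac1\kappa\Big)g(0)+o(1)\Big)\log^3T .\qquad∎$$
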